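# Involutes and Elasticae of an Autonomous Bicycle Steered by One Ideal Gyroscope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong et al. balance a Whipple bicycle by keeping the steer angle proportional to the lean angle, which their machine obtains from a single-axis gyroscope. We ask where the bicycle goes if that angle is the integrated output of a perfect gyroscope. We treat the full nonlinear model near the upright motion, with positive trail and under explicit sign conditions. On nonrotating ground and above the critical velocity, almost every track approaches an involute of a circle. On slowly rotating ground, as on the Earth away from the poles, almost every track instead becomes periodic up to translation. As the rotation rate tends to zero, its shape tends to an Euler elastica with an east–west axis. One explicit number $\Lambda\neq1/8$, independent of the rotation rate and the latitude, selects the elastica. On nonrotating ground and under a nondegeneracy condition, the circular motions born at the critical velocity are replaced by alternating left and right turns, each through the angle $\pi/\sqrt{2\Lambda}$ at onset.

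## I. Introduction

A moving bicycle can be kept upright by steering in the direction of its lean. Xiong, Li, Yu, Ma, Wang and Liu [1] studied the simplest form of this rule, $\delta=c_1\theta$, at a constant rear wheel rate $\omega_0$. They found a critical velocity $\omega_c$. The uniform straight forward motion (USFM) is exponentially stable above it, and two stable uniform circular motions (UCMs) appear just below it.

Their bicycle measures its lean with one fiber optic gyroscope. Its circles did not close, which they attributed to a measurement error that grows with the yaw angle. Such an error is present even in a perfect instrument. The gyroscope measures one component of the absolute angular velocity, and the integral of that component is not the lean angle. It includes part of the yaw, because the frame pitches slightly in a turn. It also includes part of the Earth's rotation.

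We therefore ask: *what curve does the bicycle eventually ride when its gyroscope is perfect?* Both effects are small, but they accumulate. Under the sign conditions (A) of Sect. IV, and for motions near the upright one, we obtain four results.

1. On nonrotating ground with $\omega_0>\omega_c$, the USFM is stable for positive trail and unstable for negative trail. In the stable case almost every track still winds infinitely often, along an involute of a circle (Theorem 1).
2. On sufficiently slowly rotating ground away from the poles, almost every track is attracted to a curve close to a specific elastica (Theorem 2). This is the main result. It assumes $\omega_0>\omega_c$, positive trail, and that the number $\Lambda$ in (8) is positive and differs from $1/8$.
3. On nonrotating ground with positive trail, there are no small UCMs near $\omega_c$. If one coefficient is nonzero, a cycle of alternating turns bifurcates instead (Theorem 3).
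4. If the gyroscope is tilted slightly downward and $\omega_0>\omega_c$, the bicycle on slowly rotating ground acts as a compass and heads nearly west (Theorem 4).

Sect. II reviews earlier work, and Sect. III sets up the model. The results are derived in Sect. IV and evaluated for the bicycle of [1] in Sect. V. Sect. VI discusses their limits.

## II. Related work

Meijaard et al. [2] give the linearized Whipple equations, and Peterson and Hubbard [3] analyze the constraint that determines the pitch. Kooijman et al. [4] showed that an uncontrolled bicycle does not need positive trail to be stable. In Theorem 1 the trail acts through the sensor, and its sign is decisive.

The closest work is [1] and its continuation by Xiong, Yu and Liu [5] on experiments and a modified linear law. As we recall it, [5] models the gyroscope error and the resulting drift; its text was not available to us. We claim no novelty for the existence of drift or for its kinematics, which go back at least to Goodman and Robinson [6]. Finding a direction from the Earth's rotation is the classical principle of the gyrocompass. Our contribution is to determine the limiting motions and tracks of the closed loop.

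Ardentov et al. [7] found elasticae as the shortest front tracks of a kinematic bicycle. That problem is variational and involves no balance or feedback. Here the elastica arises as an attractor.

Our methods are standard. We use invariant manifolds [8], [9] and planar perturbation theory [10]. The truncation of our heading equation belongs to the family of perturbed pendulums studied by Gasull, Geyer and Mañosas [11], and we prove directly the uniqueness that we need. The equation in Sect. IV-D is a case of the symmetric Takens–Bogdanov normal form [9], [10].

## III. Reduced dynamics of the bicycle

### A. Whipple bicycle model

We use the model and notation of [1]. The wheel base is $w$, the trail is $c$, the steering axis tilt is $\lambda$, and the wheel radii are $R_r,R_f$. The rear frame has yaw $\psi$, lean $\theta$ (positive to the right) and pitch $\varphi$ (positive nose down), in the 312 sequence. In the upright configuration $\varphi=0$, and the frame axes $\mathbf e_1,\mathbf e_2,\mathbf e_3$ point forward, left and up. The steer angle $\delta$ is positive to the left. The rear wheel turns at the rate $\omega_0>0$ relative to the frame, and $v=R_r\omega_0$.

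In the frame axes the vertical is $\mathbf k=(-\cos\theta\sin\varphi,\ \sin\theta,\ \cos\theta\cos\varphi)$. Put
$$\mathbf d=(\cos\lambda,0,\sin\lambda),\qquad \mathbf d_\delta=\mathbf d\cos\delta+\mathbf e_2\sin\delta .$$
The front axle is $\mathbf a=\mathbf e_2\cos\delta-\mathbf d\sin\delta$, and the fork offset is $f=R_f\sin\lambda-c\cos\lambda$. Both wheels touch the ground when
$$R_r\cos\theta+\mathbf k\cdot\big[(w,0,R_f-R_r)+f(\mathbf d_\delta-\mathbf d)\big]=R_f\sqrt{1-(\mathbf k\cdot\mathbf a)^2}.\tag{1}$$
This defines $\varphi$ as an even analytic function of $(\theta,\delta)$. Expansion gives
$$\varphi=\frac{c\cos\lambda}{w}\Big(\tfrac12\delta^2\sin\lambda-\theta\delta\Big)+(\text{degree}\ge4).\tag{2}$$

Let $\xi\in\mathbb C$ be the rear contact point, whose path we call the *track*. The rolling constraints give
$$\dot\xi=(v+R_r\dot\varphi)e^{i\psi},\qquad \dot\psi=\frac{\cos\lambda}{w}(v\delta+c\dot\delta)+(\text{degree}\ge3).\tag{3}$$
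The linear part of $\dot\psi$ is given in [2]. Terms of even degree vanish by lateral symmetry.

### B. Gibbs–Appell equation on rotating ground

The ground is a plane at latitude $L$, with $|L|<\pi/2$. Its axes point west, south and up, so $\psi=0$ means heading west. Its angular velocity is
$$\boldsymbol\Omega=\Omega\,(0,-\cos L,\sin L).$$
As usual, the centrifugal force is absorbed in a uniform gravity and the Coriolis force is retained. The lean equation of [1] becomes
$$m_{11}\ddot\theta+m_{12}\ddot\delta+c_{1jk}\dot\sigma^j\dot\sigma^k-P_1=\Omega\,T,\qquad \dot\sigma=(\dot\theta,\dot\delta,\omega_0).\tag{4}$$
The coefficients on the left depend on $(\theta,\delta)$, and $\Omega T(\theta,\delta,\dot\theta,\dot\delta,\psi)$ is the generalized Coriolis force. The left side is odd in the lateral variables. By [1], its linear part is
$$m_{11}\ddot\theta+m_{12}\ddot\delta+(c_{123}+c_{132})\omega_0\dot\delta-P\theta+(c_{133,\delta}\,\omega_0^2-P_{1,\delta})\delta,\tag{5}$$
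where $P=P_{1,\theta}$ and all coefficients are evaluated at $(0,0)$.

We need one property of $T$. In the USFM, $\Omega T$ is the Coriolis moment about the line through the contact points. Let $r_j$ and $V_j$ be the position and ground velocity of a mass element, in forward, left and up components, with the origin on that line. The moment is
$$-2\int\big[\Omega_1(r_2V_2+r_3V_3)-V_1(\Omega_2r_2+\Omega_3r_3)\big]\,dm .$$
Here $V_2=0$. Also $\int r_3V_3\,dm=0$, because $\int r_3^2\,dm$ is constant, and $\int r_2V_1\,dm=0$ by lateral symmetry. Only the vertical component $\Omega_3$ remains. Hence *in the USFM, $T$ equals a constant $T_0$ that does not depend on the heading.*

## IV. Control law and stability

Let $u$ be the integrated output of a perfect gyroscope with axis $\mathbf e_1$. The control law is
$$\delta=c_1u,\qquad \dot u=\dot\theta\cos\varphi-\dot\psi\cos\theta\sin\varphi+\boldsymbol\Omega\cdot\mathbf e_1 .\tag{6}$$
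The analysis in [1] takes $u=\theta$. Its linearized equation has the coefficients
$$\begin{aligned}a_2&=m_{11}+c_1m_{12},\qquad a_1=c_1\omega_0(c_{123}+c_{132}),\\ a_0&=c_1c_{133,\delta}\,\omega_0^2-P-c_1P_{1,\delta}.\end{aligned}\tag{7}$$
Throughout we assume the following signs, which hold for the bicycle of [1]:
$$c_1<0,\quad 0\le\lambda<\tfrac\pi2,\quad P,a_1,a_2>0,\quad c_{133,\delta}<0,\quad P+c_1P_{1,\delta}>0.\tag{A}$$
Then $a_0$ increases with $\omega_0$ and vanishes at $\omega_c>0$. Define
$$N=\frac{c_1v\cos\lambda}{w},\qquad G=c\Big(a_0+P-\tfrac12c_1P\sin\lambda\Big),\qquad \Lambda=\frac{G}{va_1-ca_0}.\tag{8}$$
We have $N<0$. For $\omega_0\ge\omega_c$, the number $G$ has the sign of the trail.

Let $\eta=u-\theta$ and $z=(u,\dot u,\eta)$. For small $z$ and $\Omega$, equations (3), (4) and (6) define an analytic system for $(z,\psi)$. When $\Omega=0$, the equation for $z$ is odd and does not contain $\psi$.

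Give $z$ weight 1 and $\Omega$ weight 2. We write $O_j$ for a function, periodic in $\psi$, whose Taylor expansion in these variables has only terms of weight at least $j$. Equations (2), (3) and (6) give
$$P\varphi=-\frac Nv\,u\,\big[Gu-c(a_0u+P\eta)\big]+O_4,\tag{9}$$
$$\dot\psi=N\Big(u+\frac cv\dot u\Big)+O_3,\tag{10}$$
$$\dot\eta=-\Omega\cos L\sin\psi-\varphi\dot\psi+O_4 .\tag{11}$$
When $\Omega=0$, the remainder in (11) is $O_5$. Differentiating (11) gives $\ddot\eta=O_2\,\ddot u+O_3$. So (4), (5) and the property of $T$ yield
$$a_2\ddot u+a_1\dot u+a_0u+P\eta=\Omega T_0+O_3 .\tag{12}$$

### A. Equation for the heading

We use Fenichel's theorem [8] in the following form. Suppose a smooth system has a compact manifold of equilibria, possibly with boundary, whose transverse eigenvalues have negative real parts. Under a small perturbation it continues to a locally invariant manifold that contains the nearby equilibria. This manifold has any prescribed finite smoothness, also in the parameters. A neighborhood is fibered continuously over it. Each orbit approaches the orbit of its base point exponentially, as long as the latter stays in the manifold.

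Let $\omega_0>\omega_c$. Substitute $z=\rho Z$ and $\Omega=\rho^2W$, and append $\dot W=0$. At $\rho=0$ the set $\{\dot u=0,\ a_0u+P\eta=0\}$, written in the scaled variables, consists of equilibria. Its transverse eigenvalues are the roots of $a_2s^2+a_1s+a_0$, so the theorem applies. Fixing a small $\rho$ gives an attracting manifold $\mathcal M$. It is a graph over all $\psi$ and all small $(\eta,\Omega)$, and it contains the circle $z=0$, $\Omega=0$.

On $\mathcal M$ we have $\dot\eta=O_2$ and $\dot\psi=O_1$. Therefore *differentiation in time raises the weight by one*. In particular $\dot u=O_2$ and $\ddot u=O_3$, and (12) gives $a_0u+P\eta=O_2$. The yaw rate
$$\zeta=\dot\psi=-NP\eta/a_0+O_2$$
can thus replace $\eta$ as a coordinate. From (9) and (10),
$$NP\varphi=-\frac Gv\zeta^2+O_3,\qquad Nu=\zeta-\frac cv\dot\zeta+O_3 .$$
Differentiate (12), multiply by $N/a_0$, and use (11). The result is
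$$\dot\zeta+\tau\ddot\zeta=-\nu^2\sin\psi-\frac\Gamma v\zeta^3+O_4,$$
where
$$\tau=\frac{a_1}{a_0}-\frac cv,\qquad \Gamma=\frac G{a_0},\qquad \nu^2=\frac{|N|P\,\Omega\cos L}{a_0}.\tag{13}$$
In particular $\dot\zeta=-\nu^2\sin\psi+O_3$, and hence $\ddot\zeta=-\nu^2\zeta\cos\psi+O_4$. The motion on $\mathcal M$ therefore obeys
$$\ddot\psi=-\nu^2\sin\psi+\tau\nu^2\dot\psi\cos\psi-\frac\Gamma v\dot\psi^3+O_4 .\tag{14}$$
Note that $\Lambda=\Gamma/(v\tau)$.

### B. Stability of USFM

Let $\Omega=0$. We may then take $\mathcal M$ to be the product of the circle of headings and a symmetric center manifold of the equation for $z$ [9]. Equation (14) becomes
$$\dot\zeta=-\frac\Gamma v\zeta^3+O(\zeta^5).$$
So $z=0$ is asymptotically stable if $c>0$ and unstable if $c<0$.

Suppose $c>0$, and take an orbit on $\mathcal M$ with $\zeta>0$. The case $\zeta<0$ is its mirror image. Then $\zeta\sim\sqrt{v/(2\Gamma t)}$, so $\psi\to\infty$. The quantity $r=v/\zeta$ satisfies $dr/d\psi=\Gamma+O(r^{-2})$. It follows that
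$$r=\Gamma(\psi-\psi_0)+O(1/\psi)$$
for a constant $\psi_0$. Since $\dot\varphi=O(\zeta^4)$, (3) gives $d\xi/d\psi=(r+O(r^{-3}))e^{i\psi}$. Hence
$$\frac d{d\psi}\Big[\xi+(ir-\Gamma)e^{i\psi}\Big]=O(\psi^{-2}),$$
and integration yields
$$\xi=\xi_0+\Gamma\big[1-i(\psi-\psi_0)\big]e^{i\psi}+O(1/\psi).\tag{15}$$
The main term is an involute of a circle of radius $\Gamma$.

For an orbit off $\mathcal M$, the vector $z(t)$ approaches that of its base orbit exponentially. By (3), so do the heading and the position, after a rigid motion of the base track. This proves the first result.

**Theorem 1.** *Assume (A), $\Omega=0$ and $\omega_0>\omega_c$. The USFM $z=0$ is unstable if $c<0$. If $c>0$, it is asymptotically but not exponentially stable. In that case, every sufficiently small initial $z$ outside a two-dimensional surface gives a track of the form (15) or its mirror image, with $|\psi|\to\infty$.*

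Thus the bicycle straightens up but never stops circling. In the limit, successive loops are $2\pi\Gamma$ apart, whatever the initial disturbance.

### C. Global analysis of the heading

Now let $\Omega>0$, $c>0$ and $\tau>0$, so that $\Lambda>0$. With $s=\nu t$ and $\zeta=\nu p$, equation (14) becomes
$$\psi'=p,\qquad p'=-\sin\psi+\nu\tau\,(p\cos\psi-\Lambda p^3)+\nu^2R(\psi,p,\nu).\tag{16}$$
The function $R$ is $C^2$ up to $\nu=0$. It satisfies $|R|\le C(1+p^4)$ for $|\nu p|\le\zeta_0$, with constants independent of small $\nu$.

At $\nu=0$ this is a pendulum with energy $H=p^2/2-\cos\psi$. A unit speed curve whose tangent angle solves the pendulum equation with energy $h$ is an *Euler elastica*, denoted by $\mathcal E_h$. It bends alternately left and right if $|h|<1$. It is a chain of loops if $h>1$. We determine which $h$ survives in three steps.

*Step 1: the energy balance.* For $h>-1$ let $p_h=\sqrt{2(h+\cos\psi)}$, and define
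$$J(h)=\int p_h\cos\psi\,d\psi,\qquad I(h)=\int p_h^3\,d\psi,\qquad M=J-\Lambda I .\tag{17}$$
The integrals run over the part of $[-\pi,\pi]$ where $h+\cos\psi>0$. They extend continuously by $0$ at $h=-1$. Integration by parts gives $J=\int p_h^{-1}\sin^2\psi\,d\psi>0$. Also $I'=3\int p_h\,d\psi$ is positive and increasing, so $I$ is strictly convex. For $h\ne1$,
$$J'(h)=\int\frac{\cos\psi}{p_h}\,d\psi .\tag{18}$$

Suppose $|h|<1$. Put $m=(1+h)/2$ and $\sin(\psi/2)=\sqrt m\sin\chi$. Then $J'=4E(m)-2K(m)$, in terms of the complete elliptic integrals. This is strictly decreasing, so $J$ is strictly concave there. Consequently
$$\frac{J'}J<\frac1{h+1}<\frac{I'}I .$$
If $h>1$, pairing $\psi$ with $\pi-\psi$ in (18) shows that $J'<0$. In both ranges, $(J/I)'<0$.

As $h\to-1$, the ratio $\cos\psi/p_h^2$ of the integrands tends uniformly to infinity, and so does $J/I$. As $h\to\infty$, we have $J/I\to0$. Hence $M$ has exactly one zero $h_*>-1$.

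At $h=1$ we have $p_h=2\cos(\psi/2)$, which gives $J=8/3$ and $I=64/3$. So $h_*<1$ if $\Lambda>1/8$, and $h_*>1$ if $\Lambda<1/8$. From now on assume $\Lambda\neq1/8$. Then $M'(h_*)<0$.

*Step 2: the periodic orbits.* Along (16),
$$dH=\nu\big[\tau(p\cos\psi-\Lambda p^3)+\nu R\big]\,d\psi .\tag{19}$$
Near each component of $\{H=h_*\}$, the return map is therefore
$$h\mapsto h+n\nu\tau M(h)+O(\nu^2)$$
in the $C^1$ sense. Here $n=2$ if $h_*<1$, and $n=1$ if $h_*>1$. By the implicit function theorem, a fixed neighborhood of each component contains exactly one periodic orbit. It is exponentially attracting and lies within $O(\nu)$ of that component. There is one component if $h_*<1$, and there are two if $h_*>1$.

*Step 3: the other limit sets.* Choose $\zeta_0$ small and $p_0$ large, independently of $\nu$. By (19) and the bound on $R$, we have $H'<0$ for $p_0\le|p|\le\zeta_0/\nu$. For small $\nu$, every orbit with $|\zeta(0)|\le\zeta_0/2$ therefore stays in $|\zeta|\le\zeta_0$. It eventually remains in the fixed compact set $\{H\le p_0^2\}$.

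This set contains exactly two equilibria: a saddle near $(\pi,0)$ and a focus near $(0,0)$. The divergence of (16) is
$$\nu\tau(\cos\psi-3\Lambda p^2)+O(\nu^2).$$
It is positive on a fixed disc about the origin. So the focus repels, and the disc contains no closed orbit.

The cylinder embeds in the plane, so the Poincaré–Bendixson theorem applies. A forward limit set that is not an equilibrium contains a closed curve $\gamma$, which is a periodic orbit or a homoclinic loop of the saddle.

Each half-line $\{\psi=\text{const},\ \pm p>0\}$ is transverse to the flow, and a limit set meets a transversal at most once. Hence $\oint_\gamma|d\psi|\le4\pi$. By (19), $H$ varies by $O(\nu)$ on $\gamma$. Since $\oint_\gamma dH=0$ and $d\psi$ has the sign of $p$,
$$\oint_\gamma\big(|p|\cos\psi-\Lambda|p|^3\big)\,|d\psi|=O(\nu).\tag{20}$$

Take any sequence of such curves with $\nu\to0$. On a subsequence, $H|_\gamma$ tends uniformly to some $h\ge-1$, and one of the following cases holds throughout.

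- The curves wind around the cylinder. Then they cross almost every line $\psi=\text{const}$ exactly once, and the left side of (20) tends to $M(h)$.
- The curves bound discs, which must contain the focus. Then they cover their projections to the $\psi$-circle twice. Each projection is the whole circle, or an arc that contains the heading of the focus and has $p=0$ at both ends. The projections therefore tend to $\{h+\cos\psi\ge0\}$, and the left side of (20) tends to $2M(h)$.

In both cases $M(h)=0$. The disc of positive divergence excludes $h=-1$, so $h=h_*$. Thus, for all small $\nu$, the curve $\gamma$ is one of the orbits of Step 2.

The fibers over $\mathcal M$ carry this conclusion to a neighborhood of $z=0$ that does not depend on $\Omega$. The only exceptions lie on the stable manifolds of the two equilibria. These have dimensions 2 and 3 in the four-dimensional state space.

It remains to describe the track. On a periodic orbit, (3) gives $(\nu/v)\,\xi'=(1+O(\nu^3))e^{i\psi}$. So one period of the scaled track is within $O(\nu)$ of $\mathcal E_{h_*}$. One period of this elastica has length $n\int p_{h_*}^{-1}d\psi$ and, by (18), westward displacement $nJ'(h_*)$. Its southward displacement is zero.

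By Step 1, $J'$ changes sign once, where $K=2E$. This happens at $h_{\rm e}\approx0.6522$, the figure-eight elastica. Insert $\cos\psi=p_h^2/2-h$ into the two expressions for $J$ and into $J'=0$. Eliminating $\int p_h\,d\psi$ and $\int p_h^{-1}d\psi$ gives the value of $J/I$ there:
$$\Lambda_{\rm e}=\frac1{2+6h_{\rm e}^2}\approx0.2197 .$$
We have proved the main result.

**Theorem 2.** *Assume (A), $\omega_0>\omega_c$, $c>0$, $va_1>ca_0$, $\Lambda\ne1/8$ and $|L|<\pi/2$. The equation $J(h)=\Lambda I(h)$ has a unique root $h_*>-1$. There are a neighborhood $\mathcal U$ of $z=0$ and a number $\Omega_0>0$ such that the following holds for $0<\Omega<\Omega_0$.*

1. *Almost every solution $(z,\psi \bmod 2\pi)$ starting in $\mathcal U\times S^1$ converges exponentially to a periodic orbit. If $\Lambda>1/8$, there is one such orbit, and its heading oscillates about the west. If $\Lambda<1/8$, there are two, one turning always left and the other always right.*
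2. *One period of the track of such an orbit, scaled by $\nu/v$, lies within $O(\sqrt\Omega)$ of one period of the elastica $\mathcal E_{h_*}$, whose axis runs east–west.*
3. *Up to $O(\sqrt\Omega)$, the mean velocity is $vJ'(h_*)\big/\!\int p_{h_*}^{-1}d\psi$ in the westward direction. This term points west if $\Lambda>\Lambda_{\rm e}$ and east if $\Lambda<\Lambda_{\rm e}$.*

The rotation rate and the latitude set the size $v/\nu$ of the curve. Its limiting shape depends only on $\Lambda$.

### D. Motion near the critical velocity

Let $\Omega=0$ and $c>0$, and let $\omega_0$ be close to $\omega_c$. At a small equilibrium, (12) gives $a_0u+P\eta=O(u^3)$. Then (9)–(11) give
$$0=P\dot\eta=\frac{N^2G}{v}u^3+O(u^5).$$
So $z=0$, and there is no small UCM.

At $\omega_c$ the eigenvalues are $0$, $0$ and $-a_1/a_2$. Take a symmetric center manifold [9] with coordinates $(u,\dot u)$ and parameter $a_0$. Give these three variables the weights $1,2,2$, and write $\tilde O_j$ for the corresponding remainders. All other constants are now evaluated at $\omega_c$.

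At $a_0=0$, the linear parts on this manifold are $P\eta=-a_1\dot u$ and $\ddot u=0$. By oddness, $\eta=\tilde O_2$ and $\ddot u=\tilde O_3$. So differentiation again raises the weight by one. The only nonlinear term of weight 3 in (4) is $a_3u^3$, where
$$a_3=\frac16\,\frac{d^3}{d\theta^3}\Big[c_{133}(\theta,c_1\theta)\,\omega_c^2-P_1(\theta,c_1\theta)\Big]_{\theta=0}$$
is the coefficient of the pitchfork in [1]. Hence
$$a_2\ddot u+a_1\dot u+a_0u+P\eta+a_3u^3=\tilde O_4 .\tag{21}$$
Using $a_0u+P\eta=-a_1\dot u+\tilde O_3$ and $G=va_1\Lambda$ in (9)–(11), we find
$$P\dot\eta=a_1N^2\Big[\Lambda u^3+\frac cv(1+\Lambda)u^2\dot u\Big]+\tilde O_5 .$$
Now differentiate (21). The terms of weight 3 give $\ddot u=-N^2\Lambda u^3+\tilde O_4$, so $\dddot u=-3N^2\Lambda u^2\dot u+\tilde O_5$. Substituting back, we obtain
$$\ddot u+N^2\Lambda u^3+\frac{a_0+\beta u^2}{a_1}\,\dot u=\tilde O_5,\qquad \beta=3a_3+N^2\Big[\frac{ca_1}v(1+\Lambda)-3a_2\Lambda\Big].\tag{22}$$

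Suppose $\beta\ne0$. Put $a_0=-\beta\rho^2$, $u=\rho U$ and $s=\rho t$, with $\rho>0$ small. Then
$$U''+N^2\Lambda U^3=\rho\,\frac\beta{a_1}(1-U^2)U'+O(\rho^2).$$
On the unperturbed orbit of amplitude $A$, homogeneity gives $\oint(1-U^2)U'\,dU=k_1A^3-k_2A^5$, with $k_1,k_2>0$. This has one positive zero, which is simple. As in Step 2, we obtain a hyperbolic periodic orbit, attracting exactly when $\beta>0$. By local uniqueness it is symmetric under $z\mapsto-z$.

On this orbit $\psi'=NU+O(\rho)$. Between consecutive zeros of the yaw rate, the heading therefore changes in absolute value by
$$2|N|\int_0^A\frac{U\,dU}{\sqrt{N^2\Lambda(A^4-U^4)/2}}+O(\rho)=\frac\pi{\sqrt{2\Lambda}}+O(\rho).$$

**Theorem 3.** *Assume (A), $\Omega=0$ and $c>0$. For $\omega_0$ near $\omega_c$, a fixed neighborhood of $z=0$ contains no UCM. If $\beta\neq0$, a periodic orbit bifurcates from $z=0$ at $\omega_c$. It lies below $\omega_c$ and is stable if $\beta>0$. It lies above $\omega_c$ and is unstable if $\beta<0$. On it the bicycle turns alternately left and right through the same angle,*
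$$\frac{\pi}{\sqrt{2\Lambda(\omega_c)}}+O\big(|\omega_0-\omega_c|^{1/2}\big).$$

The lean amplitude tends to zero at $\omega_c$, but the angle of each turn does not.

### E. A tilted gyroscope

Let $\omega_0>\omega_c$, and tilt the gyroscope axis down to $\mathbf n=\mathbf e_1\cos\epsilon-\mathbf e_3\sin\epsilon$. In (6), $\varphi$ is replaced by $\varphi+\epsilon$ and $\mathbf e_1$ by $\mathbf n$.

For $\Omega=0$, the linearized equation for $\eta$ is $\dot\eta=-\epsilon\dot\psi+O(\epsilon^2|z|)$. On the null vector of the untilted system, $\dot\psi=|N|P\eta/a_0$. So the simple zero eigenvalue moves to $-\epsilon|N|P/a_0+O(\epsilon^2)$.

Fix a small $\epsilon>0$. By Fenichel's theorem, the circle $z=0$ continues for small $\Omega$ to an attracting invariant circle, which is $O(\Omega)$-close to it in $C^1$. On this circle $\dot\psi=O(\Omega)$, and hence $\dot u,\dot\theta=O(\Omega^2)$. The gyroscope equation then reads
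$$\dot\psi=-\Omega\cos L\cot\epsilon\,\big(\sin\psi+\tan\epsilon\tan L\big)+O(\Omega^2),\tag{23}$$
with a remainder that is small in $C^1$. If $|\tan\epsilon\tan L|<1$, this flow has one attracting and one repelling equilibrium.

**Theorem 4.** *Assume (A), $\omega_0>\omega_c$ and $|L|<\pi/2$, and fix a sufficiently small tilt $\epsilon\ne0$. If $\epsilon<0$, the USFM on nonrotating ground is unstable. If $\epsilon>0$ and $\Omega>0$ is sufficiently small, almost every solution with small initial $z$ converges to straight motion with the nearly westward heading $-\arcsin(\tan\epsilon\tan L)+O(\Omega)$.*

## V. Numerical example

We evaluate the formulas for Table I of [1] with $c_1=-4$. These are leading-order values, not simulations. By [2],
$$a_1=-c_1v\,\frac{\cos\lambda}{w}\Big[c\Big(S_r+S_f+\frac Pg\Big)+wS_f+\int r_1r_3\,dm\Big],$$
where $S_k=I_{k,yy}/R_k$ and the origin is the rear contact point. We read the tabulated $I_{k,xz}$ as tensor entries in forward and upward axes, which gives $\int r_1r_3\,dm=3.77\ \mathrm{kg\,m^2}$. The opposite sign convention would change $a_1$ and $\Lambda$ by about 5%.

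At $\omega_0=7$ rad/s we obtain, in SI units,
$$P=73.2,\quad a_0=21.9,\quad a_1=33.3,\quad \Gamma=0.253,\quad \tau=1.50,\quad \Lambda=0.093 .$$
On nonrotating ground, the loops of the involute are $1.6$ m apart.

On the Earth at latitude $40^\circ$, we have $\nu=0.038\ \mathrm{s^{-1}}$, and the small parameter in (16) is $\nu\tau=0.057$. Since $\Lambda<1/8$, the selected elastica is a chain of loops, with $h_*\approx1.14$. One period takes about 140 s, covers about 260 m of track, and moves the bicycle about 80 m east. With the gyroscope tilted down by $1^\circ$, (23) instead predicts convergence toward the west with a time constant of about five minutes.

At $\omega_c$ we again find $\Lambda\approx0.093$, so the turns of Theorem 3 are about $417^\circ$ each. Here $\beta\approx3a_3-12$. The value $\theta_0=0.0938$ rad reported in [1] at $\omega_0=6$ rad/s suggests $a_3\approx-a_0/\theta_0^2\approx840$. This estimate points clearly to the stable case, although it is not a proof of the sign of $\beta$.

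## VI. Conclusion and discussion

Replacing the lean angle by the output of a perfect single-axis gyroscope adds one slow variable to the controlled bicycle. Under the stated conditions, this variable turns the straight tracks of [1] into involutes and its small circular motions into alternating turns. On slowly rotating ground the heading behaves as a pendulum. The lag of the balance loop feeds the oscillation, and the pitch caused by the trail damps it. Their ratio $\Lambda$ selects one elastica.

The results are local in lean and steer. We have not estimated $\Omega_0$, so the figures for the actual Earth rate are asymptotic predictions. The borderline case $\Lambda=1/8$ is not treated, and sensor bias, noise, tire slip and servo lag are excluded.

The selection of the elastica is sensitive to mounting. In the example, the damping rate $\epsilon|N|P/a_0$ caused by a tilt is comparable to $\tau\nu^2$ already at $\epsilon\approx10^{-4}$ rad. The westward heading of Theorem 4 needs no such alignment, and it is the natural prediction to test first.
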